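\documentclass[final]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\renewcommand{\P}{\mathcal P}
\newcommand{\K}{\mathcal K}
\newcommand{\bA}{\mathbb A}
\newcommand{\bB}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Sharp horizon bounds for the predictive control\\ of many agents by a common signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far model predictive control (MPC) must look ahead to steer $M$ interacting agents to a prescribed consensus with one common control. The dynamics are smooth and discrete in time, the state space is compact, and the cost is of quadratic type. We assume only two controllability conditions on a system formed by one cluster and one outlier. A horizon of order $M$ is then near-optimal on compact sets of controllable initial data.

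The necessary horizon is determined in four cases by the free motion of the outlier. It is bounded if the outlier always reaches the target, and of order $M$ if it can be trapped. For gradient-like motion with stabilizable equilibria it is of order $\log M$ if the equilibria other than the target are hyperbolic and unstable. In dimension one it is of order $M^{(k-1)/2k}$ if they are non-attracting with maximal degeneracy $k\ge2$. On a closed manifold, with dynamics homotopic to the identity, no horizon works for all $M$, and the mean-field controller fails to be asymptotically stabilizing at every sufficiently long horizon.
\end{abstract}

\section{Introduction}

A large population can often be influenced only through a signal that all its members receive, such as an advertising campaign or an external field. Albi, Herty and Pareschi \cite{AHP} model this by adding one control to an alignment dynamics. Their cost is the mean square distance of the agents from a desired state, plus a quadratic penalty on the control. The optimal control is out of reach for many agents, and it is replaced by model predictive control (MPC): a problem over $N$ steps is solved, its first control is applied, and the procedure is repeated.

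For a fixed system the effect of the horizon $N$ is well understood. Under suitable controllability conditions long horizons are stabilizing \cite{GMTT,JH}, and the closed-loop cost is at most $1/\alpha_N$ times the optimal one, with $\alpha_N\to1$ \cite{GR,G,GPSW}. If the optimal cost is at most $\gamma$ times the running cost, these results ask for a horizon of order $\gamma\log\gamma$. Obstructions are known for quadratic costs in nonholonomic systems \cite{MW} and for non-minimum phase systems \cite{W}.

Herty and Zanella \cite{HZ} carried the bound of \cite{G,GPSW} to the limit of infinitely many agents. They assume exponential controllability with constants independent of the number $M$ of agents, and a feedback that is regular uniformly in $M$. They verify the controllability for a cost that sees only the mean of the population, and they leave the stability of the mean-field controller open. Recent stability theorems concern other controllers: instantaneous control of finitely many particles \cite{HJT}, and a linear feedback for noisy agents near a stationary density \cite{KMP}. We know of no result that determines the growth of the necessary MPC horizon with $M$.

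The purpose of this work is to find that growth for the consensus cost. It is governed by the map $F$ that moves a single agent when all the others sit at the target and no control acts. Under a two-body controllability assumption we prove the following.
\begin{itemize}
\item A horizon of order $M$ always suffices, with no regularity assumption on the feedback.
\item The controllability hypothesis of \cite{HZ} holds exactly when all orbits of $F$ tend to the target.
\item On a closed manifold, with $F$ homotopic to the identity, the horizon must grow at least like $\log M$. The stability question of \cite{HZ} then has a negative answer at every long horizon.
\item In the four cases listed in Theorem \ref{th:2}, the horizon has the exact order $1$, $\log M$, $M^{(k-1)/2k}$ and $M$, respectively.
\end{itemize}
When $F$ is injective and its only other fixed point is a source, we also obtain the leading constant in the logarithmic case (Theorem \ref{th:3}).

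Several tools are borrowed. The passage from a Lyapunov inequality to a performance bound is the relaxed dynamic programming of \cite{GR}, used on sublevel sets as in \cite{BGW}. The reduction to pairs recalls the criterion for synchronizing automata \cite{C}. We also use filtrations in the sense of Conley \cite{Co}, invariant cones, and the topological obstruction to continuous stabilization \cite{BB}.

Section \ref{sec:2} introduces the model and states the results. Section \ref{sec:3} proves the performance estimates, and Section \ref{sec:4} proves that shorter horizons fail. Section \ref{sec:5} works out a model of coupled rotators. Appendices \ref{app:A} and \ref{app:B} contain the local computations.

\section{Notation and motivating example}\label{sec:2}

Consider $M$ rotators on the circle $\R/2\pi\mathbb Z$, with a common control $u_n$:
\begin{equation}\label{eq:rot}
x_{i,n+1}=x_{i,n}+\Delta t\Big(-a\sin x_{i,n}-b\sin 2x_{i,n}
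+\frac{\kappa}{M}\sum_{j=1}^M\sin(x_{j,n}-x_{i,n})+u_n\Big).
\end{equation}
We want to bring them to $0$, with running cost $\frac1M\sum_i(1-\cos x_{i,n})+\frac\nu2u_n^2$. Suppose that one agent is near $\pi$ and all the others are at $0$. Leaving it there for $N$ steps costs about $N/M$. The control needed to move it is not divided by $M$. One therefore expects the controller to abandon this agent unless $N$ grows with $M$. To find the right horizon we must also handle arbitrarily many such agents, which interact and all receive the same signal.

\subsection*{The model}

The state space $\X$ is a closed connected Riemannian manifold of dimension $d\ge1$, or a compact convex subset of $\R^d$ with nonempty interior. The control set $U\subset\R^{d'}$ is a compact neighbourhood of $0$. The set $\P(\X)$ of probability measures carries the weak topology. An agent at $x$ in a population $f$ moves to
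\[
\Phi(x,f,u)=\phi\Big(x,\int_\X W(x,y)\,f(dy),u\Big)\in\X ,
\]
where $\phi$ and the vector-valued kernel $W$ are smooth. In the convex case $\phi$ takes values in $\R^d$, and $\Phi\in\X$ is an assumption. The mean-field dynamics are
\begin{equation}\label{eq:mf}
f_{n+1}=\Phi(\cdot,f_n,u_n)_\#f_n .
\end{equation}
On the invariant set $\P_M$ of empirical measures of $M$ points, \eqref{eq:mf} is exactly the $M$-agent system. For this reason we use the push-forward in place of the semi-discrete equation of \cite{HZ}. For general $f_0$, an \emph{agent} is any sequence with $x_{n+1}=\Phi(x_n,f_n,u_n)$.

The target is an interior point $o$ with $\Phi(o,\delta_o,0)=o$. The running cost is
\[
\ell(f,u)=L(f)+\frac\nu2|u|^2,\qquad L(f)=\int_\X q\,df,\qquad \nu>0 .
\]
Here $q$ is smooth, $q(o)=0$, $q>0$ elsewhere, and $D^2q(o)$ is positive definite. Along a trajectory we write $\ell_n=\ell(f_n,u_n)$ and $L_n=L(f_n)$. The value functions are
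\[
V_N(f_0)=\inf_u\sum_{n=0}^{N-1}\ell_n,\qquad 0\le N\le\infty .
\]
For finite $N$ minimizers exist and $V_N$ is continuous, by compactness. A \emph{closed-loop trajectory} is one in which each $u_n$ is the first control of some minimizer for $V_N(f_n)$. No selection rule is imposed.

A cluster $z$ and a massless outlier $y$ obey the \emph{two-body system}
\begin{equation}\label{eq:two}
z^+=\Phi(z,\delta_z,u),\qquad y^+=\Phi(y,\delta_z,u).
\end{equation}
The free motion of the outlier is
\[
F(y)=\Phi(y,\delta_o,0).
\]
Let $z^+=Az+Bu$ be the linearization of the first equation in \eqref{eq:two} at $z=o$, $u=0$. The following assumption is in force throughout.

\begin{assumption}\label{ass:1}
(i) The spectral radius of $DF(o)$ is less than one, and $(A,B)$ is stabilizable.
(ii) For every $y\in\X$, system \eqref{eq:two} can be steered from $(o,y)$ into every neighbourhood of $(o,o)$.
\end{assumption}

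We fix a compact neighbourhood $\K$ of $\delta_o$ in $\P(\X)$ whose elements can all be steered arbitrarily close to $\delta_o$. Such sets exist by Lemma \ref{lem:gather}. If every measure can be so steered, $\K=\P(\X)$ is allowed.

\begin{definition}
The \emph{performance index} $\alpha_N(M)$ is the largest $\alpha\in[0,1]$ such that
\[
\alpha\sum_{n=0}^\infty\ell_n\le V_\infty(f_0)
\]
for all closed-loop trajectories with $f_0\in\K\cap\P_M$, where $0\cdot\infty=0$. The \emph{necessary horizon} $N_*(M)$ is the least positive integer such that $\alpha_N(M)\ge\frac12$ for all $N\ge N_*(M)$. The \emph{mean-field residual} $r_N$ is the supremum of $\limsup_{n\to\infty}\frac1n\sum_{i<n}\ell_i$ over all closed-loop trajectories with $f_0\in\K$.
\end{definition}

In this notation, the controllability hypothesis of \cite{HZ} on $\K$ reads as follows. There are $C\ge1$ and $\sigma\in(0,1)$ such that, for every $M$ and every $f_0\in\K\cap\P_M$, some control achieves
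\begin{equation}\label{eq:HZ}
\ell_n\le C\sigma^nL(f_0)\qquad\text{for all }n .
\end{equation}

Below, $c,C>0$, $\sigma\in(0,1)$ and $N_0$ denote constants that depend only on the model and on $\K$. They may change from line to line.

\begin{theorem}\label{th:1}
Let Assumption \ref{ass:1} hold.
\begin{itemize}
\item[(a)] For $M\ge2$ and $N\ge N_0$ we have $\alpha_N(M)\ge1-CM/N$ and $r_N\le C/N$.
\item[(b)] Hypothesis \eqref{eq:HZ} holds if and only if $F^n(y)\to o$ for every $y\in\X$.
\item[(c)] Let $\X$ be a closed manifold and let $F$ be homotopic to the identity. Then $\alpha_N(M)=0$ for $N_0\le N\le c\log M$. For each $N\ge N_0$ there are closed-loop trajectories that start arbitrarily close to $\delta_o$ and do not converge to it.
\end{itemize}
\end{theorem}

To describe the range between $1$ and $M$ we use one more condition.

\begin{assumption}\label{ass:2}
The map $F$ has finitely many fixed points, all interior, and at least one besides $o$. There is a continuous function $H$ with $H(F(y))<H(y)$ whenever $F(y)\ne y$. For each fixed point $p\neq o$, the linearization of \eqref{eq:two} at $(o,p)$, $u=0$, is stabilizable.
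\end{assumption}

We write $\Lambda_p$ for the spectral radius of $DF(p)$. For $d=1$ we call a fixed point $p$ \emph{non-attracting of order} $k\ge2$ if
\[
F(y)=y+\gamma(y-p)^k+O(|y-p|^{k+1}),
\]
with $\gamma\ne0$, and with $\gamma>0$ when $k$ is odd. A \emph{trap} is a nonempty open set $T\subset\X$ with $F(\overline T)\subset T$ and $o\notin\overline T$. For instance, every asymptotically stable fixed point other than $o$ lies in a trap.

\begin{theorem}\label{th:2}
Let Assumption \ref{ass:1} hold, and consider the following cases.
\begin{itemize}
\item[(I)] Every orbit of $F$ tends to $o$. Put $\tau(M)=1$.
\item[(II)] Assumption \ref{ass:2} holds, and every fixed point $p\ne o$ is hyperbolic with $\Lambda_p>1$. Put $\tau(M)=\log M$.
\item[(III)] Assumption \ref{ass:2} holds and $d=1$. Every fixed point $p\ne o$ has $\Lambda_p>1$ or is non-attracting of finite order, and the largest order that occurs is $k\ge2$. Put $\tau(M)=M^{(k-1)/2k}$.
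\item[(IV)] There is a trap. Put $\tau(M)=M$.
\end{itemize}
In each case, for $M\ge2$ and $N\ge N_0$,
\[
c\,\tau(M)\le N_*(M)\le C\,\tau(M),\qquad \alpha_N(M)\ge1-C\,\frac{\tau(M)}N .
\]
If $N_0\le N\le c\,\tau(M)$, then $\alpha_N(M)=0$ in cases (II) and (IV), and $\alpha_N(M)\le CN^{-1/k}$ in case (III).

For $N\ge N_0$, the mean-field closed loop is exponentially stable on $\K$ in case (I), while $\delta_o$ is not locally attractive in cases (II) and (IV). The residual satisfies
\[
\begin{aligned}
e^{-CN}\le r_N&\le e^{-cN}&&\text{in case (II)},\\
r_N&\le CN^{-2k/(k-1)}&&\text{in case (III)},\\
c/N\le r_N&\le C/N&&\text{in case (IV)}.
\end{aligned}
\]
\end{theorem}

In dimension one the list covers all analytic $F$ that are orientation-preserving diffeomorphisms onto their image, provided that the fixed points are interior and satisfy the stabilizability condition of Assumption \ref{ass:2}. Indeed, the fixed points are then finite in number and of finite order. One takes $H$ decreasing in the direction of motion on each arc between them. On the circle this is consistent because the two arcs next to $o$ have opposite directions.

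\begin{theorem}\label{th:3}
In case (II), let $F$ be injective and have exactly one fixed point $p\neq o$, and let all eigenvalues of $DF(p)$ lie outside the unit circle. Put $n(M)=\log M/(2\log\Lambda_p)$. For every $\theta\in(0,1)$ and all sufficiently large $M$,
\[
\begin{aligned}
\alpha_N(M)&=0&&\text{if }N_0\le N\le(1-\theta)\,n(M),\\
\alpha_N(M)&\ge1-\theta&&\text{if }N\ge(1+\theta)\,n(M).
\end{aligned}
\]
\end{theorem}

\section{Optimality estimates for long horizons}\label{sec:3}

Choose a chart centred at $o$, a Euclidean norm in it, and a small open ball $O$ around $o$ such that $\|DF\|\le\sigma$ on $\overline O$. Let $\psi:\X\to\R^d$ be smooth and equal to the chart on $O$. We follow two quantities,
\[
\zeta(f)=\int_\X\psi\,df,\qquad m(f)=f(\X\setminus O).
\]
Agents outside $O$ are called \emph{outliers}. Since $q$ is comparable to $\dist(\cdot,o)^2$, we have $|\zeta|^2+m\le CL$. We write $\zeta_n$ and $m_n$ along a trajectory.

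Let $\Gamma$ be the infinite-horizon optimal gain for $(A,B)$ and the cost $\frac12z\cdot D^2q(o)z+\frac\nu2|u|^2$. Then $A_\Gamma=A+B\Gamma$ is a strict contraction in some Euclidean norm $|\cdot|_*$. The next two lemmas are proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:exp}
Let $f^+=\Phi(\cdot,f,u)_\#f$, and let $\zeta,L,\ell$ be evaluated at $(f,u)$. Then $L(f^+)\le C\ell$ and
\begin{gather}
\dist(\Phi(x,f,u),F(x))\le C(|\zeta|+|u|+L)\le C\sqrt\ell,\label{eq:pseudo}\\
\zeta(f^+)=A\zeta+Bu+O(\ell).\label{eq:zeta}
\end{gather}
In a chart near an interior fixed point of $F$,
\begin{equation}\label{eq:out}
\Phi(x,f,u)=F(x)+E(x)\zeta+B(x)u+O(\ell),
\end{equation}
where $E(x)$ and $B(x)$ are the derivatives of $\Phi(x,\delta_z,u)$ in $z$ and $u$ at $(o,0)$.
\end{lemma}

By \eqref{eq:pseudo}, when the running cost is small every agent follows a pseudo-orbit of $F$. In particular no agent leaves $O$, the mass $m_n$ does not increase, and agents in $O$ satisfy
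\begin{equation}\label{eq:bulk}
|x_{n+1}|\le\sigma|x_n|+C(|\zeta_n|+|u_n|+L_n).
\end{equation}

\begin{lemma}\label{lem:hold}
There is $\eps_0\in(0,1)$ with the following properties. No agent leaves $O$ in a step with $\ell\le\eps_0$. If $L_0\le\eps_0$ and $|v_n|^2\le\eta\le\eps_0$ for all $n$, then the controls
\begin{equation}\label{eq:input}
u_n=\Gamma\zeta_n+v_n
\end{equation}
belong to $U$, no agent ever leaves $O$, and
\begin{equation}\label{eq:hold}
\ell_n\le C(\sigma^nL_0+m_0+\eta).
\end{equation}
\end{lemma}

We call the sequence $v$ in \eqref{eq:input} the \emph{input}. The input $v=0$ gives a constant $C_1>1$ with
\begin{equation}\label{eq:Vhold}
V_n(f)\le C_1\big(L(f)+n\,m(f)\big)\qquad\text{if }L(f)\le\eps_0 .
\end{equation}
If moreover $m(f)=0$, then $V_\infty(f)\le C_1L(f)$.

\subsection*{From one outlier to many}

\begin{lemma}\label{lem:gather}
There is $\eps_1\in(0,\eps_0]$ such that every $f$ with $L(f)\le\eps_1$ can be steered arbitrarily close to $\delta_o$ and satisfies
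\begin{equation}\label{eq:sqrt}
V_n(f)\le C_2\sqrt{nL(f)},\qquad n\ge1 .
\end{equation}
If in addition $f\in\P_M$, then $V_\infty(f)<\infty$.
\end{lemma}

\begin{proof}
For each $y$, Assumption \ref{ass:1}(ii) gives a finite control sequence that takes $(o,y)$ to a point $(z',y')\in O\times O$ with $q(z')<\eps_0$. Under a fixed sequence, the final measure and the final position of an agent are continuous in the initial data. By compactness we obtain $\delta>0$, an open cover $Y_1,\dots,Y_J$ of $\X$ with $J\ge2$, and $J$ sequences with the following property. If $L(f)\le\delta$, the $j$th sequence ends with $L\le\eps_0$, and it brings into $O$ every agent that starts in $Y_j$ or within distance $\delta$ of $o$.

Let $L(f)\le\eps_0$ and $m(f)\le\bar m$, with $\bar m$ small. By \eqref{eq:hold} and \eqref{eq:bulk}, a fixed number of steps with zero input achieves $L\le\delta$ and brings all agents that started in $O$ within $\delta$ of $o$. At that time some $Y_j$ contains at least a fraction $1/J$ of the remaining mass. Apply the $j$th sequence. This round has bounded length and cost, and it ends with $L\le\eps_0$ and $m\le(1-1/J)m(f)$. It can therefore be repeated.

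Choose $\eps_1$ so that $L\le\eps_1$ implies $m\le\bar m$. After $i$ rounds we use the zero input. By \eqref{eq:hold} this steers $f$ arbitrarily close to $\delta_o$ for large $i$, and by \eqref{eq:Vhold}
\[
V_n(f)\le C\big(i+1+(1-1/J)^i\,nL(f)\big).
\]
For $nL(f)\ge1$ this gives $V_n(f)\le C(1+\log(nL(f)))$. For $nL(f)\le1$, \eqref{eq:Vhold} gives $V_n(f)\le CnL(f)$. Both imply \eqref{eq:sqrt}. On $\P_M$, finitely many rounds give $m<1/M$, hence $m=0$.
\end{proof}

By compactness, all elements of $\K$ can be steered into $\{L<\eps_1\}$ in bounded time. Hence $V_\infty<\infty$ on $\K\cap\P_M$, and we may fix $R\ge C_2+1$ such that
\[
\K\subset\K_N:=\{f:\ V_N(f)\le R\sqrt N\}\qquad\text{for all }N\ge1 .
\]

\subsection*{The end of an optimal prediction}

Let $f_0,\dots,f_N$ be an optimal trajectory for $V_N(f_0)$. Dropping its first control and appending $u=0$ shows that
\begin{equation}\label{eq:dp}
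V_N(f_1)\le V_N(f_0)-\ell_0+L(f_N).
\end{equation}
The next lemma bounds the last term. It uses the monotonicity of the outlier mass, which is what avoids the logarithm in the general horizon $\gamma\log\gamma$.

\begin{lemma}\label{lem:term}
Put $S_n=V_n(f_{N-n})$ along the optimal trajectory.
\begin{itemize}
\item[(a)] If $2\le j\le N$ and $S_j\le\eps_0$, then $L(f_N)\le CS_j/j$.
\item[(b)] If $f_0\in\K_N$ and $N\ge N_0$, then $L(f_N)\le C\min\{V_N(f_0),1\}/N$.
\end{itemize}
\end{lemma}

\begin{proof}
By dynamic programming, $a_n:=S_n-S_{n-1}=\ell_{N-n}$.

(a) All running costs from time $N-j$ on are at most $\eps_0$, so $m$ does not increase from then on. Put $i=\lceil j/2\rceil$ and $\bar m=m_{N-i}$. For $i\le n\le j$ we have $a_n\ge c\bar m$, and therefore $\bar m\le CS_j/j$. For $n\le i$, \eqref{eq:Vhold} gives $S_n\le C_1(a_n+n\bar m)$. With $\lambda=1-1/C_1$ this reads $S_{n-1}\le\lambda S_n+n\bar m$. Iterating,
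\[
S_1\le\lambda^{i-1}S_j+\bar m\sum_{n\ge2}n\lambda^{n-2}\le CS_j/j .
\]
Finally $L(f_N)\le CS_1$ by Lemma \ref{lem:exp}.

(b) If $S_N\le\eps_0$, apply (a) with $j=N$. Otherwise it suffices to find $j\ge cN$ with $S_j\le\eps_0$.

We first show that $S_n\le R\sqrt{n+1}$ for $(R/\eps_1)^2\le n\le N$, by downward induction. If $L_{N-n}\le\eps_1$, then $S_{n-1}\le S_n\le R\sqrt n$ by \eqref{eq:sqrt}. If not, then $S_{n-1}\le R\sqrt{n+1}-\eps_1\le R\sqrt n$.

In the same range we have $a_n\ge cS_n^2/n$. When $L_{N-n}\le\eps_1$ this follows from \eqref{eq:sqrt}. Otherwise it follows from $a_n\ge\eps_1$ and the bound just proved. Now let $j=\lceil\vartheta N\rceil$ with $\vartheta\in(0,1)$, let $N$ be large, and suppose that $S_j>\eps_0$. Then
\[
\frac1{\eps_0}>\sum_{n=j+1}^N\Big(\frac1{S_{n-1}}-\frac1{S_n}\Big)
\ge\sum_{n=j+1}^N\frac{a_n}{S_n^2}\ge c\log\frac{N+1}{j+1}.
\]
This is false for a small fixed $\vartheta$ and all $N\ge N_0$.
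\end{proof}

\subsection*{Releasing outliers with a weak signal}

In cases (II) and (III), inputs of size $\sqrt\eps$ suffice when $L\le\eps$. Their cost per step is comparable to $\eps$, while their effect dominates the forces of order $\eps$ between outliers. At a fixed point $p\ne o$ put
\[
\bA=\begin{pmatrix}A_\Gamma&0\\E(p)+B(p)\Gamma&DF(p)\end{pmatrix},\qquad
\bB=\begin{pmatrix}B\\B(p)\end{pmatrix}.
\]
This pair is the linearization of \eqref{eq:two} after a feedback transformation. It is stabilizable under Assumption \ref{ass:2}.

\begin{lemma}\label{lem:escape}
Let Assumption \ref{ass:2} hold, let $p\ne o$ be a fixed point, and let $C',\beta>0$. There is a unit vector $e\in\R^{d'}$ such that the following holds for every sufficiently small neighbourhood $O_p$ of $p$. Let $L_0\le C'\eps$, and consider an agent with $y_0\in O_p$.
\begin{itemize}
\item[(a)] Let $\Lambda_p>1$, fix $t\ne t'$ in $[0,1]$, and let $\eps$ be small. Under at least one of the inputs $(t\sqrt\eps\,e,0,0,\dots)$ and $(t'\sqrt\eps\,e,0,0,\dots)$, the agent leaves $O_p$ within $(1+\beta)\log(1/\eps)/(2\log\Lambda_p)$ steps.
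\item[(b)] Let $d=1$, let $p$ be non-attracting of order $k$, and let $\eps$ be small. Under at least one of the constant inputs $\pm\sqrt\eps\,e$, the agent leaves $O_p$ within $C\eps^{-(k-1)/2k}$ steps.
\end{itemize}
The required smallness of $\eps$ does not depend on $f_0$ or $y_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:hold}, $\ell_n\le C\eps$ under all these inputs. Let $r$ be the diameter of $O_p$.

(a) Let $P$ be the spectral projection of $\bA$ for the eigenvalues of modulus $\Lambda_p$, which is its spectral radius. Stabilizability gives $e$ with $P\bB e\neq0$. Choose $\lambda_2<\lambda_1<\Lambda_p$ with $\lambda_1^{1+\beta}>\Lambda_p$, and norms on the two spectral subspaces, such that
\[
|\bA P\xi|\ge\lambda_1|P\xi|,\qquad|\bA(I-P)\xi|\le\lambda_2|(I-P)\xi| .
\]
Rescale the second norm so that $|(I-P)\bB e|\le\frac12|P\bB e|$, and put $|\xi|=\max\{|P\xi|,|(I-P)\xi|\}$.

Let $\Delta_n$ be the difference between the values of $(\zeta_n,y_n)$ under the two inputs. While the agent is in $O_p$ under both, \eqref{eq:zeta} and \eqref{eq:out} give
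\[
\begin{aligned}
\Delta_1&=(t-t')\sqrt\eps\,(\bB e+O(r))+O(\eps),\\
\Delta_{n+1}&=\bA\Delta_n+O\big((r+\sqrt\eps)|\Delta_n|+\eps\big),\qquad n\ge1 .
\end{aligned}
\]
Fix $\lambda\in(\lambda_2,\lambda_1)$ with $\lambda^{1+\beta}>\Lambda_p$. For small $r$ and $\eps$, the vector $\Delta_1$ lies in the cone $|(I-P)\xi|\le|P\xi|$ and has norm at least $c\sqrt\eps$. As long as $|\Delta_n|\ge c\sqrt\eps$, the error in the recursion is at most $(Cr+o(1))|\Delta_n|$. By induction the cone is preserved and $|\Delta_n|\ge c\sqrt\eps\,\lambda^{n-1}$. At the stated time this lower bound tends to infinity as $\eps\to0$, whereas $\Delta_n$ is bounded.

(b) The row vector $w=\big((E(p)+B(p)\Gamma)(I-A_\Gamma)^{-1},1\big)$ satisfies $w\bA=w$. Stabilizability gives $e$ with $w\bB e>0$. Under the constant input, \eqref{eq:zeta} yields
\[
\zeta_n=\pm\sqrt\eps\,(I-A_\Gamma)^{-1}Be+O(\sigma^n\sqrt\eps+\eps).
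\]
Hence, in $O_p$,
\[
y_{n+1}=F(y_n)\pm\sqrt\eps\,\big(w\bB e+O(r+\sigma^n+\sqrt\eps)\big).
\]
After a bounded number $n_1$ of steps the bracket lies between two positive constants.

If $k$ is even, choose the sign of $\gamma$. If $k$ is odd, choose the sign of $y_0-p$, with $+$ when $y_0=p$. In the odd case $\pm(y_{n_1}-p)\ge-C\sqrt\eps$, and on the wrong side of $p$ within this distance we have $F(y)-y=O(\eps)$. In both cases, for $n\ge n_1$ and as long as the agent is in $O_p$,
\[
\pm(y_{n+1}-y_n)\ge c\big(|y_n-p|^k+\sqrt\eps\big).
\]
Put $\rho=\eps^{1/2k}$. The agent spends at most $C\rho^{1-k}$ steps in $|y-p|\le\rho$, and at most $C(2^i\rho)^{1-k}$ steps in $2^i\rho\le|y-p|\le2^{i+1}\rho$. The sum is at most $C\rho^{1-k}$.
\end{proof}

\begin{lemma}\label{lem:value}
In cases (I), (II) and (III) there is $\eps_2\in(0,\eps_1]$ such that
\[
V_\infty(f)\le C\eps\,\tau(1/\eps)\qquad\text{whenever }L(f)\le\eps\le\eps_2 .
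\]
\end{lemma}

\begin{proof}
In case (I), compactness and the invariance of $O$ give $n_1$ with $F^{n_1}(\X)\subset O$. Under the zero input, \eqref{eq:hold} and \eqref{eq:pseudo} show that $m_{n_1}=0$ if $\eps_2$ is small. Applying \eqref{eq:hold} again from time $n_1$, we obtain
\begin{equation}\label{eq:caseI}
\ell_n\le C\sigma^nL(f),
\end{equation}
which gives the claim.

In cases (II) and (III) we use inputs with $|v_n|\le\sqrt\eps$. For any concatenation of them, \eqref{eq:hold} gives $\ell_n\le C'\eps$ at all times. Take open neighbourhoods $O_p$ as in Lemma \ref{lem:escape} with $\beta=1$. We choose them disjoint from $O$ and so small that, for small $\eps$, no agent passes from one to another in a single step. On the compact set $Z=\X\setminus(O\cup\bigcup_pO_p)$ we have $H-H\circ F\ge2h$ for some $h>0$.

Choose levels $h_1<\dots<h_I$, none of them the value of $H$ at a fixed point, with gaps smaller than $h$ and with $h_1<\min H$, $h_I>\max H$. Define the weight
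\[
\omega(x)=0\ \text{ on }O,\qquad\omega(x)=1+\#\{i:H(x)>h_i\}\ \text{ off }O .
\]
The map $F$ sends the compact set $\{H\le h_i\}$ into $\{H<h_i\}$. By \eqref{eq:pseudo}, for small $\eps$ the weight of an agent never increases. A step that starts in $Z$ lowers $H$ by at least $h$, so it lowers the weight by at least one.

Lemma \ref{lem:escape} supplies two inputs for each $p$, with $t=0$ and $t'=1$ in part (a). Continue them to a common length at most $C\tau(1/\eps)$ that exceeds all the escape times. Every outlier loses weight under at least one of these finitely many inputs. Hence one input lowers $\int\omega\,df$ by at least $c\,m(f)\ge c'\int\omega\,df$.

We repeat this a bounded number of times, until $m$ is as small a multiple of $\eps$ as we wish. By \eqref{eq:hold}, a bounded number of steps with zero input then gives $L\le\eps/2$. The total cost is at most $C\eps\tau(1/\eps)$. Continuing with $\eps/2,\eps/4,\dots$ yields
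\[
V_\infty(f)\le C\sum_{i\ge0}2^{-i}\eps\,\tau(2^i/\eps)\le C\eps\,\tau(1/\eps).\qedhere
\]
\end{proof}

\subsection*{Performance bounds}

\begin{proposition}\label{prop:upper}
Let $\tau$ be as in cases (I)--(III), or let $\tau(M)=M$ with no hypothesis beyond Assumption \ref{ass:1}. For $M\ge2$ and $N\ge N_0$ we have $\alpha_N(M)\ge1-C\tau(M)/N$. Moreover $r_N\le\eps$ whenever $\eps$ is small and $N\ge C\tau(1/\eps)$.
\end{proposition}

\begin{proof}
For all small $\eps$ and all $f$,
\begin{equation}\label{eq:gam}
\min\{V_\infty(f),1\}\le C\tau(1/\eps)\max\{L(f),\eps\}.
\end{equation}
This is trivial if $\tau(M)=M$ or $L(f)>\eps_2$, and it follows from Lemma \ref{lem:value} otherwise.

Let $f_0\in\K_N\cap\P_M$ and $\eps=c/M$ with $c$ small. If $L_0\le\eps$, then $m_0<1/M$, so $m_0=0$ and $V_\infty(f_0)\le C_1L_0$. If $L_0>\eps$, we use \eqref{eq:gam}. In both cases \eqref{eq:dp} and Lemma \ref{lem:term}(b) give
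\begin{equation}\label{eq:lyap}
V_N(f_1)\le V_N(f_0)-\alpha\ell_0,\qquad\alpha=1-C\tau(M)/N .
\end{equation}
If $\alpha>0$, the closed loop stays in $\K_N$. Summation then gives $\alpha\sum_n\ell_n\le V_N(f_0)\le V_\infty(f_0)$.

For general $f_0\in\K_N$ and $N\ge C\tau(1/\eps)$, the same argument gives
\[
V_N(f_1)\le V_N(f_0)-\tfrac12\ell_0+\tfrac12\eps .
\]
If $\ell_0\ge\eps$, the value does not increase. Otherwise $V_N(f_1)\le C_2\sqrt N+1\le R\sqrt N$ by \eqref{eq:sqrt}. So $\K_N$ is invariant, and averaging gives $r_N\le\eps$.
\end{proof}

This proves Theorem \ref{th:1}(a), the bound $\alpha_N(M)\ge1-C\tau(M)/N$ in Theorem \ref{th:2}, and the upper bounds on $N_*$ and $r_N$. In case (I) we have $\min\{V_\infty,1\}\le CL$ everywhere, so \eqref{eq:lyap} holds on all of $\K_N$ with $\alpha\ge\frac12$. There $L\le V_N\le C\sqrt N\,L$, and exponential stability follows.

\begin{proof}[Proof of Theorem \ref{th:1}(b)]
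Suppose that all orbits of $F$ tend to $o$. Then \eqref{eq:caseI} gives \eqref{eq:HZ} when $L(f_0)\le\eps_2$. The other elements of $\K$ reach this set in bounded time, so \eqref{eq:HZ} holds for them too.

Conversely, apply \eqref{eq:HZ} to $f_0=(1-\frac1M)\delta_o+\frac1M\delta_y$, which lies in $\K$ for large $M$. We obtain $\ell_n\le C\sigma^nq(y)/M$. The agent starting at $y$ therefore satisfies $q(y_n)\le C\sigma^nq(y)$. By \eqref{eq:pseudo}, $y_n\to F^n(y)$ as $M\to\infty$ for each $n$. Hence $q(F^n(y))\le C\sigma^nq(y)$.
\end{proof}

\begin{proof}[Proof of the second assertion of Theorem \ref{th:3}]
Fix $\beta\in(0,1)$. In this proof $C$ does not depend on $\beta$ or $\theta$, while $C_\beta$ may depend on $\beta$. We show that, for large $M$ and $N\ge(1+\theta)n(M)$, every optimal trajectory from $f_0\in\K_N\cap\P_M$ satisfies
\begin{equation}\label{eq:goal}
L(f_N)\le C\beta\,\theta^{-1}L_0 .
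\end{equation}
For small $\beta$, \eqref{eq:dp} then gives \eqref{eq:lyap} with $\alpha=1-\theta$, and the assertion follows.

Put $\eps=L_0$, and let $\eps_\beta>0$ be small. If $\eps\ge\eps_\beta$ or $\eps\le c/M$, Lemma \ref{lem:term}(b) gives $L(f_N)\le C_\beta L_0/N$, which suffices. So let $c/M\le\eps\le\eps_\beta$, and put
\[
\bar n=n(1/\eps)\le n(M)+C,\qquad j=\lfloor(1-\beta)\bar n\rfloor .
\]
We build a competitor that is cheap after time $j$ and almost optimal before it.

\emph{The competitor after time $j$.} Take for $O_p$ a small ball in a norm for which $DF(p)^{-1}$ is a strict contraction. Then $\overline{O_p}\subset F(O_p)$, so injectivity implies that $F(\X\setminus O_p)$ misses $\overline{O_p}$. Hence, at small running cost, an agent outside $O_p$ never enters it. By the weight argument of Lemma \ref{lem:value}, it reaches $O$ within $C_\beta$ steps.

Consider the inputs of Lemma \ref{lem:escape}(a) for $\lceil1/\beta\rceil$ distinct values of $t$. Each agent remains in $O_p$ up to time $(1+\beta)\bar n$ under at most one of them. For one input, the mass that remains is therefore at most $\beta m_0\le C\beta\eps$. Under this input $\ell_n\le C\eps$ throughout, and \eqref{eq:hold} gives $L\le C\beta\eps$ at some time between $j$ and $(1+\beta)\bar n+C_\beta$. From then on we use Lemma \ref{lem:value}. For small $\eps_\beta$, the cost of this competitor from time $j$ on is at most
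\[
C\eps(2\beta\bar n+C_\beta)+C\beta\eps\log\frac1{\beta\eps}\le C\beta\eps\bar n .
\]

\emph{The competitor before time $j$.} By \eqref{eq:zeta}, it satisfies $|\zeta_n|+|u_n|\le C(\sigma^n\sqrt\eps+\eps)$. By \eqref{eq:bulk}, agents that start in $O$ satisfy $|x_n|\le C\sigma^n(|x_0|+\sqrt\eps)+C\eps$. The controls and these agents thus cost at most $C\eps+Cj\eps^2\le C\eps$ before time $j$.

It remains to compare the agents that start outside $O$. Choose $\Lambda_1>\Lambda_p$ with $\Lambda_1^{1-\beta}\le\Lambda_p^{1-\beta/2}$. An orbit of $F$ consists of a stretch near $p$, a bounded number of further steps, and a stretch in $O$. Hence $\|DF^n\|\le C_\beta\Lambda_1^n$. The distance $\sup_n\Lambda_1^{-n}\dist(F^nx,F^ny)$ is therefore equivalent to $\dist$, and $F$ is $\Lambda_1$-Lipschitz for it.

By Lemma \ref{lem:value}, the optimal trajectory has running costs at most $C\eps\bar n$, and so does the competitor. By \eqref{eq:pseudo}, the positions of a given agent under the two controls differ up to time $j$ by at most
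\[
C_\beta\sqrt{\eps\bar n}\,\Lambda_1^j\le C_\beta\sqrt{\bar n}\,\eps^{\beta/4}.
\]
The initial outliers have mass at most $C\eps$. Their costs before time $j$ therefore differ by at most $C_\beta\bar n^{3/2}\eps^{1+\beta/4}\le\eps$.

\emph{Comparison.} Before time $j$ the competitor costs at most $C\eps$ more than the optimal trajectory. Optimality forces
\[
V_{N-j}(f_j)\le C\eps+C\beta\eps\bar n\le C\beta\eps\bar n .
\]
Since $N-j\ge\theta n(M)/2$ for large $M$, Lemma \ref{lem:term}(a) gives \eqref{eq:goal}.
\end{proof}

\section{Failure of short horizons}\label{sec:4}

We first show that a controller with little to gain stays nearly inactive forever.

\begin{lemma}\label{lem:sleep}
If $N\ge N_0$ and $L_0+Nm_0\le c$, every closed-loop trajectory satisfies
\[
\ell_n\le V_N(f_n)\le2C_1(L_0+Nm_0)\qquad\text{for all }n .
\]
\end{lemma}

\begin{proof}
For $n=0$ this is \eqref{eq:Vhold}. Suppose that it holds up to time $n$. Then all running costs so far are at most $\eps_0$, so $m_n\le m_0$. By \eqref{eq:Vhold}, $\ell_n\ge V_N(f_n)/C_1-Nm_0$. Now \eqref{eq:dp} and Lemma \ref{lem:term}(a) give
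\[
V_N(f_{n+1})\le\Big(1-\frac1{C_1}+\frac CN\Big)V_N(f_n)+Nm_0 .
\]
The induction closes once $C/N\le1/(2C_1)$.
\end{proof}

From now on $\eps=1/M$, and $(z,y)$ stands for the measure $(1-\eps)\delta_z+\eps\delta_y\in\P_M$. The dynamics preserve this form.

\begin{proposition}\label{prop:trap}
Let $T$ be a trap, $y\in T$ and $N_0\le N\le cM$. In every closed-loop trajectory from $(o,y)$, the outlier stays in $T$ and $\ell_n\ge c/M$ for all $n$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:sleep} gives $\ell_n\le CN/M$. The compact set $F(\overline T)$ has positive distance from $\X\setminus T$. If $N/M$ is small, \eqref{eq:pseudo} keeps the outlier in $T$, where $q\ge c$.
\end{proof}

For the other cases we need finer information on the optimal control. In a prediction $(z_n,y_n)_{n\le N}$ with $z_n$ near $o$, write
\[
u_n=\Gamma z_n+v_n,
\]
and regard $v=(v_0,\dots,v_{N-1})$ as the unknown. The next two lemmas are proved in Appendix \ref{app:B}.

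\begin{lemma}\label{lem:first}
Suppose that along an optimal prediction $|z_n|,|v_n|\le s$, with $s$ small, and $\|\partial y_n/\partial v_0\|\le D$, with $1\le D\le1/\eps$. Then
\[
|v_0|\le C(\sigma^Ns+s^2+N\eps D).
\]
\end{lemma}

\begin{lemma}\label{lem:cont}
Let $\theta\in(0,1)$ and $\rho=\eps^{1/2-\theta/8}$. Consider one of the following settings.
\begin{itemize}
\item[(i)] $\X$ is a closed manifold, $\Sigma=\{|z|_*\le\rho\}\times\X$, and $\Lambda_1$ is a sufficiently large constant.
\item[(ii)] $\Sigma$ is the closed ball of radius $\rho$ around $(o,p)$, where $p$ is an interior fixed point of $F$, and $\Lambda_1>\Lambda_p>1$.
\end{itemize}
Let $\eps$ be small and $\Lambda_1^N\le\eps^{-1/2+\theta/4}$. Then the minimizer for $V_N$ is unique at each point of $\Sigma$, depends continuously on that point, and satisfies
\[
|v_0|\le(C\sigma^N+o(1))\rho .
\]
Here $C$ and $\sigma$ do not depend on $\theta$ or $\Lambda_1$, and $o(1)\to0$ as $\eps\to0$, uniformly on $\Sigma$ and in $N$.
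\end{lemma}

In these settings, one closed-loop step is a continuous map $\Psi$ defined on $\Sigma$. For small $\eps$ we have $\Sigma\subset\K$.

\begin{proposition}\label{prop:eq}
Let $p$ be an interior hyperbolic fixed point of $F$ with $\Lambda_p>1$, and let $\theta\in(0,1)$. For large $M$ and
\[
N_0\le N\le(1-\theta)\frac{\log M}{2\log\Lambda_p},
\]
the closed loop has an equilibrium $(z,y)$ within distance $M^{-1/2+\theta/8}$ of $(o,p)$. The constant $N_0$ does not depend on $\theta$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:cont}(ii) applies with $\Lambda_1$ close to $\Lambda_p$. In the coordinates $\xi=(z,y-p)$,
\[
\Psi(\xi)-\bA\xi=\bB v_0+O(\rho^2+\eps),
\]
and the right side has norm at most $(C\sigma^N+o(1))\rho$. The matrix $I-\bA$ is invertible. For $N\ge N_0$ and small $\eps$, the continuous map $\xi\mapsto(I-\bA)^{-1}(\Psi(\xi)-\bA\xi)$ sends $\Sigma$ into itself. By Brouwer's theorem it has a fixed point, and there $\Psi(\xi)=\xi$.
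\end{proof}

At this equilibrium the running cost is at least $c/M$, whereas $V_\infty$ is finite. So $\alpha_N(M)=0$, which completes the proof of Theorem \ref{th:3}.

\begin{proof}[Proof of Theorem \ref{th:1}(c)]
Use Lemma \ref{lem:cont}(i) with $\theta=\frac12$. It applies for $N_0\le N\le c\log M$ with $c$ small, since this inequality also forces $M$ to be large. We have $z^+=A_\Gamma z+Bv_0+O(\rho^2+\eps)$, so $\Psi(\Sigma)\subset\Sigma$.

Suppose that every orbit in $\Sigma$ converges to $\delta_o$. Let $\Omega\subset\Sigma$ be the relatively open set where $V_N<c'\eps$, with $c'$ small. On $\Omega$ we have $m<\eps$. Thus $m=0$, $y\in O$ and $V_N\le C_1L$. By \eqref{eq:dp} and Lemma \ref{lem:term}(a), $\Psi(\Omega)\subset\Omega$ for $N\ge N_0$. Every orbit enters $\Omega$, so compactness gives $n$ with $\Psi^n(\Sigma)\subset\Omega$.

Let $G_i:\X\to\X$ send $y$ to the second component of $\Psi^i(o,y)$. By \eqref{eq:pseudo}, $G_{i+1}$ is within $C\rho$ of $F\circ G_i$. This is less than the injectivity radius, so the two maps are homotopic. Hence $G_n$ is homotopic to the identity. Its image lies in the ball $O$, so $\X$ is contractible. This is impossible, because a closed manifold has nonzero top homology with $\mathbb Z/2$ coefficients.

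Some orbit in $\Sigma$ therefore fails to converge, and it has infinite cost. For fixed $N$, the set $\Sigma$ shrinks to $\delta_o$ in $\P(\X)$ as $M\to\infty$.
\end{proof}

\begin{proposition}\label{prop:deg}
In case (III), $\alpha_N(M)\le CN^{-1/k}$ for $N_0\le N\le c\,\tau(M)$.
\end{proposition}

\begin{proof}
Let $p$ have order $k$ and put $\rho=\eps^{1/2k}$, so that $\tau(M)=\rho^{1-k}$. Let $N\le c_*\rho^{1-k}$, with $c_*\le1$ small. Then
\[
N\sqrt\eps\le c_*\rho,\qquad\rho\le N^{-1/(k-1)} .
\]
Start the closed loop at $(o,p)$. By Lemma \ref{lem:sleep}, $V_N\le CN\eps$ at all times.

Consider an optimal prediction from a closed-loop state with $|y_0-p|\le\rho$. It satisfies $|z_n|,|v_n|\le C\sqrt{N\eps}$. Put $d_n=|z_n|+|v_n|+\eps$. The Cauchy--Schwarz inequality gives $\sum_{n<N}d_n\le CN\sqrt\eps\le Cc_*\rho$. Near $p$ we have
\begin{equation}\label{eq:slow}
|y_{n+1}-y_n|\le C(|y_n-p|^k+d_n).
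\end{equation}
For small $c_*$, the predicted outlier therefore stays in $|y-p|\le2\rho$.

Let primes denote derivatives in $v_0$. For $n\ge1$,
\[
|y'_{n+1}|\le\big(1+C\rho^{k-1}+Cd_n\big)|y'_n|+C|z'_n|_*,\qquad
|z'_{n+1}|_*\le\sigma|z'_n|_*+C\eps|y'_n| .
\]
For a large constant $C'$, the quantity $|y'_n|+C'|z'_n|_*$ thus grows by a factor at most $1+C\rho^{k-1}+Cd_n$ in each step. The product of these factors is bounded. Lemma \ref{lem:first} applies with $D=C$ and gives
\[
|v_0|\le C\big(\sigma^N\sqrt N+N\sqrt\eps\big)\sqrt\eps\le C\delta,\qquad\delta:=N^{-1/(k-1)}\sqrt\eps .
\]

We return to the closed loop and note that $\eps\le\delta$. As long as $|y-p|\le\rho$, we have $|z^+|_*\le\sigma|z|_*+C\delta$, and so $|z|\le C\delta$. By \eqref{eq:slow}, the outlier moves by at most $C\delta$ per step while $|y-p|\le\delta^{1/k}\le\rho$. It stays there for at least $c\,\delta^{1/k-1}=cN^{1/k}\tau(M)$ steps, each of which costs at least $c\eps$. By Lemma \ref{lem:value}, the optimal cost from $(o,p)$ is at most $C\eps\tau(M)$.
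\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:2}]
Propositions \ref{prop:eq} (with $\theta=\frac12$), \ref{prop:deg} and \ref{prop:trap} give the assertions on short horizons in cases (II), (III) and (IV). When $c$ is small, the condition $N_0\le N\le c\tau(M)$ forces $M$ to be large, so the initial data used there lie in $\K$. Taking $N=\lfloor c\tau(M)\rfloor$ gives the lower bound on $N_*(M)$ for large $M$. For bounded $M$, and in case (I), that bound is trivial.

Now fix $N$ and let $M\to\infty$ in Propositions \ref{prop:trap} and \ref{prop:eq}. This shows that $\delta_o$ is not locally attractive in cases (IV) and (II). The choices $M=\lceil CN\rceil$ and $M=\lceil e^{CN}\rceil$ give the lower bounds on $r_N$.
\end{proof}

\section{Results for the rotator model}\label{sec:5}

We return to \eqref{eq:rot}, with $o=0$, $q=1-\cos x$ and
\[
a>0,\qquad b,\kappa\ge0,\qquad\Delta t\,(a+2b+\kappa)<1,\qquad U=[-\pi/\Delta t,\pi/\Delta t].
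\]
The free motion
\[
F(y)=y-\Delta t\,\sin y\,(a+\kappa+2b\cos y)
\]
is an orientation-preserving diffeomorphism with $0<F'(0)<1$. Also $A=1-\Delta t(a+2b)$ and $B=\Delta t$, so Assumption \ref{ass:1}(i) holds.

In \eqref{eq:two}, the control can place $z^+$ anywhere and does not affect $y^+-z^+$. Let $\chi\in[-\pi,\pi]$ represent $y-z$, and keep $z=-\chi/2$ after the first step. Then
\[
\chi^+=\chi-\Delta t\big(2a\sin(\chi/2)+(2b+\kappa)\sin\chi\big).
\]
So $\chi$ tends monotonically to $0$, which proves Assumption \ref{ass:1}(ii).

At $(0,\pi)$, the linearization of \eqref{eq:two} has the eigenvalues $A\in(0,1)$ and $F'(\pi)=1+\Delta t(a+\kappa-2b)$. A left eigenvector for the second is $(-\kappa/(2a+\kappa),1)$. Its product with the input vector $(\Delta t,\Delta t)^\top$ is $2a\Delta t/(2a+\kappa)\ne0$, so the linearization is stabilizable.

For $2b\le a+\kappa$ the only fixed points are $0$ and $\pi$, and Assumption \ref{ass:2} holds with $H=-\cos y$. In the case of equality, $F(\pi+t)=\pi+t+b\,\Delta t\,t^3+O(t^5)$. For $2b>a+\kappa$ the point $\pi$ is attracting. Theorems \ref{th:2} and \ref{th:3} give, for every $\nu>0$ and as $M\to\infty$,
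\[
\begin{aligned}
N_*(M)&=\frac{(1+o(1))\log M}{2\log\big(1+\Delta t(a+\kappa-2b)\big)}&&\text{if }2b<a+\kappa,\\
cM^{1/3}&\le N_*(M)\le CM^{1/3}&&\text{if }2b=a+\kappa,\\
cM&\le N_*(M)\le CM&&\text{if }2b>a+\kappa .
\end{aligned}
\]

\section{Conclusion}

For a consensus cost and a common control, the horizon that MPC needs is set by the last agent to join the consensus. Under two-body controllability, a horizon of order $M$ always suffices, and the mean-field controller has an average cost of at most $C/N$. Both orders are attained when an outlier can be trapped. Under the same assumption, the uniform controllability used in \cite{HZ} holds only if a lone outlier needs no control at all.

The lower bounds concern worst-case initial data and horizons above a constant $N_0$. Costs that see only the mean, individual controls and noisy agents are outside our setting. If $F$ has periodic or chaotic recurrence but no trap, Theorem \ref{th:1} still applies, and the exact order of the horizon remains open.

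\appendix

\section{}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
On $\X\times\X$ we have $W(x,y)=W(x,o)+\partial_yW(x,o)\psi(y)+O(q(y))$. Integration gives
\[
\int_\X W(x,y)\,f(dy)=W(x,o)+\partial_yW(x,o)\zeta+O(L).
\]
Since $\phi$ is smooth and $|\zeta|^2\le CL$, we obtain \eqref{eq:pseudo} and \eqref{eq:out}. The bound $L(f^+)\le C\ell$ follows from \eqref{eq:pseudo} and $\dist(F(x),o)\le C\dist(x,o)$.

Taylor expansion of $\psi\circ\phi$ in all three arguments gives, for every $x\in\X$,
\[
\psi(\Phi(x,f,u))=DF(o)\psi(x)+E(o)\zeta+Bu+O(q(x)+\ell).
\]
We integrate against $f$ and use $A=DF(o)+E(o)$ to obtain \eqref{eq:zeta}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hold}]
Let $s>0$ be so small that $\ell\le s$ implies $u\in U$ and the invariance of $O$. Suppose that $\ell_i\le s$ for $i\le n$. Put $b_n=\int_O|x|^2df_n$. Then $m_{n+1}\le m_n\le m_0$ and $L_n\le C(b_n+m_0)$. Squaring \eqref{eq:bulk} and \eqref{eq:zeta}, we get
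\[
\begin{aligned}
b_{n+1}&\le\sigma b_n+C(|\zeta_n|_*^2+\eta+L_n^2+m_0),\\
|\zeta_{n+1}|_*^2&\le\sigma|\zeta_n|_*^2+C(\eta+L_n^2).
\end{aligned}
\]
The term $m_0$ accounts for agents that enter $O$. Put $e_n=b_n+C'|\zeta_n|_*^2$ with $C'$ large. Since $L_n^2\le Cs(b_n+m_0)$,
\[
e_{n+1}\le\Big(\frac{1+\sigma}2+Cs\Big)e_n+C(m_0+\eta).
\]
Fix $s$ so that the factor $\sigma_1$ in front of $e_n$ is less than one. As $e_0\le CL_0$,
\[
\ell_{n+1}\le C(e_{n+1}+m_0+\eta)\le C(\sigma_1^{n+1}L_0+m_0+\eta)\le C\eps_0 .
\]
The same bound holds for $\ell_0$. If $\eps_0\le s$ and $C\eps_0\le s$, the induction closes.
\end{proof}

\section{}\label{app:B}

In the variables of Section \ref{sec:4}, the cluster obeys
\begin{equation}\label{eq:Z}
z^+=Z(z,v)+\eps\tilde Z(\eps,z,y,v),\qquad Z(z,v)=A_\Gamma z+Bv+O(|z|^2+|v|^2).
\end{equation}
The maps $Z$, $\tilde Z$ and the map giving $y^+$ are smooth, with derivatives bounded uniformly in $\eps$. For small $z$ and $v$, the derivative $\partial_zZ$ is a strict contraction in $|\cdot|_*$. We denote the cost of a prediction by $J(v)$. Throughout, $\eps$ is small.

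\begin{proof}[Proof of Lemma \ref{lem:first}]
Let $\Pi$ be the quadratic value function of the linear problem that defines $\Gamma$. The algebraic Riccati equation gives a positive definite matrix $Q$ with
\[
\tfrac12z\cdot D^2q(o)z+\tfrac\nu2|\Gamma z+v|^2+\Pi(A_\Gamma z+Bv)-\Pi(z)=\tfrac12v\cdot Qv .
\]
Consequently
\[
J(v)=\Pi(z_0)-\Pi(z_N)+\sum_{n<N}\Big(\tfrac12v_n\cdot Qv_n+g(z_n,v_n)+\eps\tilde g(\eps,z_n,y_n,v_n)\Big),
\]
where $g$ and $\tilde g$ are smooth and $g=O(|z|^3+|v|^3)$. By \eqref{eq:Z}, $\|\partial z_n/\partial v_0\|\le C(\sigma^n+\eps D)$.

All controls are interior to $U$, so $\partial J/\partial v_0=0$. In this derivative, the term $\Pi(z_N)$ contributes at most $Cs(\sigma^N+\eps D)$. The terms $g$ contribute at most $Cs^2(1+N\eps D)$, and the terms $\eps\tilde g$ at most $CN\eps D$. The only other term is $Qv_0$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
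We have $N=O(\log(1/\eps))$, so $N\eps\le\rho^2$ for small $\eps$. By \eqref{eq:Vhold}, $V_N\le C\rho^2$ on $\Sigma$. Thus along every minimizer $z_n$ stays near $o$, and the minimizer lies in the ball
\[
\mathcal B=\Big\{v:\ \sum_n|v_n|^2\le C\rho^2\Big\}.
\]
For every $v\in\mathcal B$, \eqref{eq:Z} gives $|z_n|+|u_n|\le C\rho$, so $v$ is admissible. The constants so far do not depend on $\theta$ or $\Lambda_1$. Those below may do so.

Put $\xi_n=(z_n,y_n)$. We claim that along all these predictions the derivative of $\xi_{n+1}$ in $\xi_n$ has norm at most $\Lambda_1$. In setting (i), embed $\X$ in a Euclidean space, extend the maps smoothly, and take $\Lambda_1$ large. In setting (ii), choose a norm with $\|\bA\|<\Lambda_1$. The claim then holds in a fixed neighbourhood of $(o,p)$. By induction, $\xi_n$ stays within $C\rho\Lambda_1^n\le C\eps^{\theta/8}$ of $(o,p)$, hence inside that neighbourhood.

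Let primes denote derivatives in $v$ along a direction $w$ with $\sum_n|w_n|^2=1$. The chain rule gives
\[
|\xi'_{n+1}|\le\Lambda_1|\xi'_n|+C,\qquad|\xi''_{n+1}|\le\Lambda_1|\xi''_n|+C(1+|\xi'_n|^2).
\]
Hence $|\xi_n'|\le C\Lambda_1^n$ and $|\xi_n''|\le C\Lambda_1^{2n}$. Since $\eps\Lambda_1^{2N}\le\eps^{\theta/2}$, the first two derivatives of the term $\eps\tilde Z$ in \eqref{eq:Z} are bounded. Therefore
\[
|z'_{n+1}|_*\le\sigma|z'_n|_*+C,\qquad|z''_{n+1}|_*\le\sigma|z''_n|_*+C(1+|z'_n|_*^2),
\]
and both $z'_n$ and $z''_n$ are bounded.

We now differentiate $J=\sum_n\big((1-\eps)q(z_n)+\eps q(y_n)+\frac\nu2|u_n|^2\big)$ twice. Using $|Dq(z_n)|+|u_n|\le C\rho$, we find
\[
J''\ge c\sum_{n<N}\big(|z'_n|^2+|\Gamma z'_n+w_n|^2\big)-CN\rho-CN\eps\Lambda_1^{2N}\ge c'-o(1).
\]
So $J$ is strictly convex on $\mathcal B$ for small $\eps$, and the minimizer is unique. Its continuity follows from uniqueness and the compactness of $U^N$.

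Finally apply Lemma \ref{lem:first} with $s=C\rho$ and $D=C\Lambda_1^N$. We have $s^2=o(\rho)$ and $N\eps D\le CN\eps^{1/2+\theta/4}=o(\rho)$, which gives the bound on $v_0$.
\end{proof}

\end{document}
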